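# Factored Value Functions Force Shallow Policies in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a factored Markov decision process with few actions can have a factored value function only if its control problem is essentially trivial. Take *any* factored MDP with $A$ actions, indegree $k$, linear rewards and discount $\gamma$. Suppose its optimal value function is within $\varepsilon$, in max norm, of a sum of functions of $d$ variables each. Then some decision tree of depth $O((kd)^4A^3)$ is a policy that loses at most $(kdA)^{O(kd)}\varepsilon/(1-\gamma)$ from every state. Neither bound depends on the number of state variables, the sizes of their domains, or the scale of the rewards, and no complexity assumption is used. Polynomial depth and an exponential loss factor are both necessary.

For $\varepsilon=0$ this characterizes the factored dynamics and rewards that admit a factored value function. With fixed parameters it gives polynomial-time planning and learning without any bound on treewidth. A companion theorem treats arbitrarily many actions with local effects.

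## 1 Introduction

There are two standard ways to make a large Markov decision process (MDP) manageable. One can assume that the dynamics are factored, so that each state variable responds to only a few others. One can also assume that the value function is factored, so that it is close to a sum of terms involving a few variables each. A substantial body of planning and learning algorithms uses both assumptions at once [5, 8, 10, 11]. Allender, Arora, Kearns, Moore and Russell [1] asked what a parametric form for the value function, such as linearity, requires of the dynamics and rewards. They expected the constraints to be strong, but had no characterization of them.

The known representational results exhibit particular bad examples. Koller and Parr [10] observed that factored dynamics need not give a factored value function. Allender et al. [1] and Liberatore [13] constructed factored MDPs whose good policies have no small circuits, under complexity assumptions. Later work gave families that separate models from value functions for constant-depth circuits [7, 18]. All of this leaves room for a rich class of control problems in which the two kinds of factorization coexist.

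We prove that, when the number of actions is bounded, there is no such class. In *every* factored MDP, a deterministic policy whose value function is factored can be replaced, with no change in value, by a decision tree of constant depth. If the value function is only within $\varepsilon$ of a factored one, the replacement changes the value by $O(\varepsilon/(1-\gamma))$. The constants depend only on the number of actions and on the number of variables in a transition table, reward term or basis function.

The usual justification for approximating the optimal value function within $\varepsilon$ is that the greedy policy then loses at most $2\gamma\varepsilon/(1-\gamma)$ [16]. Our theorem says that, up to a constant multiple of $\varepsilon/(1-\gamma)$, a policy that inspects a constant number of state variables does as well.

The theorem is therefore an unconditional lower bound for all factored MDPs: if good decisions require inspecting many variables, no choice of local basis functions is accurate. It also gives an algorithm, since there are only polynomially many trees of constant depth over bounded domains. For comparison, the following is known in finite-horizon settings.

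- With general features, a linear optimal value function and a constant number of actions, polynomially many simulator queries suffice [17]. However, there is no polynomial-time algorithm even for two actions unless NP = RP [9].
- With general features, an approximation error that is small, but not small relative to the dimension, can force exponential sample complexity [6].
- For factored models, Deng, Devic and Juba [5] give a polynomial-time learner. It allows many actions, but needs known structure, exact representability and a basis of small induced width.

Our learner, for the discounted setting with a bounded number of actions, needs none of the last three assumptions.

The proof comes from query complexity. At each state, one of the $A$ Bellman residuals of the approximation is small, and each residual is a low-degree function. We show that a small one can be located with few queries.

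The closest earlier work is the recent theorem of Kothari, Kovacs-Deak, Wang and Yang [12] that the rational degree of a Boolean function is polynomially related to its decision tree depth. It gives the special case of our Proposition 1 with two functions on the Boolean cube, exactly one of which vanishes at each point, and in that case their bounds are stronger. We borrow their plan of finding a short certificate at an extremal point and then repeating. An approximate variant has also been studied [15], in which a promised gap separates small values from large ones. Bellman residuals come with no such gap and may be small simultaneously, so there is no underlying Boolean function. Our main technical task is to handle this situation with no loss depending on the dimension or the range. The idea of multiplying Bellman residuals over the actions is due to Weisz et al. [17].

## 2 DBN-MDPs and Factored Value Functions

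Let $X=X_1\times\cdots\times X_n$ be a product of nonempty finite sets, and write $\|\cdot\|$ for the max norm on $X$. A *subcube* is obtained by fixing some of the variables.

A function $f:X\to\mathbb R$ has *order $d$* if it is a sum of functions that each depend on at most $d$ variables. The number of terms and their overlaps are unrestricted. Functions of order 1 are called *linear*. Orders add under multiplication and do not increase on restriction to a subcube. On $\{0,1\}^n$, order $d$ means degree at most $d$. We put
$$\varepsilon_d(V)=\min\{\|V-f\| : f \text{ has order } d\}.$$
This is a lower bound on the error of every linear architecture whose basis functions depend on at most $d$ variables.

A *DBN-MDP* has state space $X$, a set of $A\ge2$ actions, rewards $r_a:X\to\mathbb R$, a discount $0<\gamma<1$, and transition probabilities given by a dynamic Bayes net:
$$P_a(x,y)=\prod_{i=1}^n P_{a,i}(y_i\mid x).$$
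It has *indegree $k$* if each table $P_{a,i}(\cdot\mid x)$ depends on at most $k$ variables of $x$. We write $P_af(x)=\sum_yP_a(x,y)f(y)$.

A *policy* $\pi$ maps states to actions. Its value function is the unique solution of
$$V^\pi(x)=r_{\pi(x)}(x)+\gamma P_{\pi(x)}V^\pi(x).$$
The optimal value function is $V^*$, and $Q^*(\cdot,a)=r_a+\gamma P_aV^*$.

We need one standard property of the dynamics [10]. If $h$ depends only on the variables in a set $S$, then
$$P_ah(x)=\sum_{y_S}h(y_S)\prod_{i\in S}P_{a,i}(y_i\mid x).$$
Hence $P_a$ maps functions of order $d$ to functions of order $kd$.

Throughout, $\kappa\ge1$ is an integer such that $\kappa\ge kd$ and every $r_a$ has order $\kappa$. For linear rewards and $k,d\ge 1$, take $\kappa=kd$. If $f$ has order $d$, its *Bellman residuals*
$$p_a=f-r_a-\gamma P_af \tag{1}$$
have order $\kappa$.

Theorem 1 below uses nothing else about the dynamics. It therefore also holds when each table entry is merely a function of order $k$, as with tables given by decision trees of depth $k$.

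## 3 Decision Trees and Low-Order Functions

A *decision tree* on $X$ queries variables one at a time, branches on their values, and outputs a label at each leaf. Its *depth* is the largest number of queries on any input. Its leaves partition $X$ into subcubes. (See [3] for background.) This section proves the following statement, which does not mention MDPs.

**Proposition 1.** *Let $p_1,\dots,p_A:X\to\mathbb R$ have order $\kappa$, and let $\eta\ge0$. Suppose that $\min_a|p_a(x)|\le\eta$ for every $x\in X$. Then there is a decision tree $\sigma$ of depth at most $120\kappa^4A^3$ such that*
$$|p_{\sigma(x)}(x)|\le(100\kappa A)^{2\kappa}\,\eta\qquad\text{for every }x\in X.$$

We will often pass from $X$ to a Boolean cube. Take $x,z\in X$ and disjoint, possibly empty, sets of variables $B_1,\dots,B_t$. For $u\in\{0,1\}^t$, let $x[u]$ agree with $z$ on each $B_j$ with $u_j=1$, and with $x$ elsewhere. If $p$ has order $\kappa$, then so does $u\mapsto p(x[u])$, because each term of $p$ meets at most $\kappa$ blocks.

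The first two lemmas are standard [3, 14]. We write $e_j$ for the $j$th unit vector and $|u|$ for Hamming weight.

**Lemma 1.** *If $\Phi:\{0,1\}^t\to\mathbb R$ has order $m$ and takes values in an interval of length $R$, then*
$$\Big|\sum_{j=1}^t\big(\Phi(e_j)-\Phi(0)\big)\Big|\le m^2R.$$

*Proof.* Let $\varphi(s)$ be the mean of $\Phi(u)$ when the bits of $u$ are independently 1 with probability $s$. This is a polynomial of degree at most $m$, and its values on $[0,1]$ lie in the same interval. The sum equals $\varphi'(0)$, and Markov's inequality for polynomials gives $|\varphi'(0)|\le m^2R$. $\square$

**Lemma 2.** *Let $\Phi:\{0,1\}^t\to\mathbb R$ have order $\kappa$.*

*(a) If $t=\kappa+1$, then $\sum_u(-1)^{|u|}\Phi(u)=0$.*

*(b) If $t\ge\kappa$ and $|\Phi(u)|\le L$ whenever $|u|\le\kappa$, then $|\Phi(1,\dots,1)|\le L(2et/\kappa)^\kappa$.*

*Proof.* In the multilinear expansion of $\Phi$, the monomial on $S$ has coefficient
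$$c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Phi(1_T).$$
This vanishes for $|S|>\kappa$, which gives (a). In (b), $\Phi(1,\dots,1)$ is the sum of the at most $(et/\kappa)^\kappa$ coefficients with $|S|\le\kappa$, and each has absolute value at most $2^\kappa L$. $\square$

For nonnegative weights $w_1,\dots,w_n$, define the distance $w(x,y)=\sum_{i:\,x_i\ne y_i}w_i$. The next lemma says that a bounded function of low order cannot drop much within a suitable ball. It adapts to general domains the relation between fractional block sensitivity and approximate degree, and the composition argument follows Anshu, Ben-David and Kundu [2].

**Lemma 3.** *Let $G:X\to[0,1]$ have order $m$, let $x\in X$, and let $\theta>0$. There are weights $w_i\ge0$ with $\sum_iw_i\le4m^2/\theta$ such that $w(x,y)\ge1$ whenever $G(y)\le G(x)-\theta$.*

*Proof.* Call $y$ *low* if $G(y)\le G(x)-\theta$. By linear programming duality, the least feasible value of $\sum_iw_i$ equals the maximum of $\sum_y\lambda_y$ over nonnegative $\lambda$, supported on low points, subject to
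$$\sum_{y:\,y_i\ne x_i}\lambda_y\le1\qquad\text{for every }i.$$
Take a rational optimal $\lambda$ and an integer $N\ge1$ for which every $N^2\lambda_y$ is an integer. List the low points as $y^1,\dots,y^t$, with $y$ repeated $N^2\lambda_y$ times. Each set $J_i=\{j:y^j_i\ne x_i\}$ then has at most $N^2$ elements.

With $T_{2N}$ the Chebyshev polynomial of degree $2N$, define
$$\psi(s)=\tfrac12\Big(1-T_{2N}\big(1-s\,(1-\cos\tfrac{\pi}{2N})\big)\Big).$$
We have $\psi(0)=0$ and $\psi(1)=1$. Since $N^2(1-\cos\frac\pi{2N})\le\pi^2/8<2$, we also have $0\le\psi\le1$ on $[0,N^2]$. The quotient $\chi(s)=\psi(s)/s$ is a polynomial of degree $2N-1$.

Given $u\in\{0,1\}^t$, put $s_i=\sum_{j\in J_i}u_j$ and draw a point $Y\in X$ with independent coordinates as follows. For each $j\in J_i$, choose $Y_i=y^j_i$ with probability $u_j\chi(s_i)$. With the remaining probability $1-\psi(s_i)$, choose $Y_i=x_i$.

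These probabilities are nonnegative, and each is a polynomial in $u$ of degree at most $2N$. Thus $\Phi(u)=\mathbb E\,G(Y)$ has order $2Nm$ and takes values in $[0,1]$. Moreover $\Phi(0)=G(x)$ and $\Phi(e_j)=G(y^j)$. Lemma 1 gives $t\theta\le4N^2m^2$, so $\sum_y\lambda_y=t/N^2\le4m^2/\theta$. $\square$

Applying Lemma 3 to a rescaled $p_a$ would give a bound depending on the range of $p_a$, over which we have no control. Instead we control each function through the others. At a point where all of them are jointly as large as possible, one can grow only if the product of the rest falls.

**Lemma 4.** *Under the hypotheses of Proposition 1 with $\eta=1$, there is an index $b$ and a subcube fixing at most $80\kappa^3A^2$ variables on which*
$$|p_b|\le K_0:=3(26\kappa A)^{2\kappa}.$$

*Proof.* Let $x$ maximize $F=\prod_a(1+p_a^2)$, and choose $b$ with $|p_b(x)|\le1$. Put
$$G(y)=\frac1{F(x)}\prod_{a\ne b}\big(1+p_a(y)^2\big).$$
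This function has order $2\kappa A$. By the choice of $x$ and $b$,
$$0<G(y)\le\frac1{1+p_b(y)^2}\quad\text{for all }y,\qquad G(x)\ge\frac12.$$
So $|p_b(y)|\ge3$ implies $G(y)\le\frac1{10}\le G(x)-\frac25$. Lemma 3 now gives weights of total at most $W=40\kappa^2A^2$ such that
$$w(x,y)<1\ \Longrightarrow\ |p_b(y)|<3. \tag{2}$$

Let $H=\{i:w_i\ge1/(2\kappa)\}$, so that $|H|\le2\kappa W=80\kappa^3A^2$. Divide the other variables into blocks by adding them one at a time, closing a block as soon as its weight reaches $1/(2\kappa)$. Every block has weight less than $1/\kappa$, and there are at most $2\kappa W+1$ blocks. Add empty blocks to make their number exactly $t=3\kappa W$.

Let $z$ be any point that agrees with $x$ on $H$, and set $\Phi(u)=p_b(x[u])$. If $|u|\le\kappa$, then $w(x,x[u])<1$, so $|\Phi(u)|<3$ by (2). Lemma 2(b) gives
$$|p_b(z)|=|\Phi(1,\dots,1)|\le3(6eW)^\kappa\le3(26\kappa A)^{2\kappa}.\qquad\square$$

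The input need not lie in the subcube that Lemma 4 provides. However, if we query $\kappa+1$ successive subcubes with the same index, the input can be reached from them by interpolation.

*Proof of Proposition 1.* Suppose first that $\eta>0$, and rescale so that $\eta=1$.

The tree works in rounds. At the start of round $j$, the answers so far define a subcube $C_j$, with $C_1=X$. Apply Lemma 4 to the restrictions of $p_1,\dots,p_A$ to $C_j$. This gives an index $b_j$, a set $H_j$ of at most $80\kappa^3A^2$ unqueried variables, and an assignment $\alpha_j$ to $H_j$, such that
$$|p_{b_j}(y)|\le K_0\quad\text{for all }y\in C_j\text{ that agree with }\alpha_j. \tag{3}$$
The tree queries $H_j$. As soon as some index $b$ has occurred $\kappa+1$ times, it stops and outputs $b$. There are at most $\kappa A+1\le\frac32\kappa A$ rounds, so the depth is at most $120\kappa^4A^3$.

Fix an input $x$, and let $j_1<\dots<j_{\kappa+1}$ be the rounds in which its output $b$ occurred. For $u\in\{0,1\}^{\kappa+1}$, obtain $x[u]$ from $x$ by writing $\alpha_{j_s}$ on $H_{j_s}$ for every $s$ with $u_s=1$. These blocks are disjoint.

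Suppose $u\ne0$, and let $s$ be its first nonzero position. Then $x[u]$ agrees with $x$ on every variable queried before round $j_s$, so it lies in $C_{j_s}$. It also agrees with $\alpha_{j_s}$. By (3), $|p_b(x[u])|\le K_0$. Lemma 2(a) now bounds the one remaining value:
$$|p_b(x)|\le(2^{\kappa+1}-1)K_0\le6(37\kappa A)^{2\kappa}\le(100\kappa A)^{2\kappa}.$$

If $\eta=0$, apply this result with $\eta=1/m$ for $m=1,2,\dots$. There are finitely many maps from $X$ to $\{1,\dots,A\}$, so one of them is obtained for infinitely many $m$. That map satisfies $p_{\sigma(x)}(x)=0$ everywhere. $\square$

## 4 DBN-MDPs Admitting Shallow Policies

We now return to MDPs. If $f$ is close to the value function of a policy $\pi$, then $f$ nearly satisfies the Bellman equation of the action $\pi(x)$ at each state $x$. Thus $\pi$ selects a small residual at every state. Conversely, any other rule that selects a small residual is a policy whose value is close to $f$. Proposition 1 supplies such a rule, however complicated $\pi$ may be.

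**Theorem 1.** *Consider any DBN-MDP with $A$ actions and indegree $k$. Let $d\ge1$, let $\kappa$ be as in Section 2, and put*
$$D=120\kappa^4A^3,\qquad K=(200\kappa A)^{2\kappa}.$$
*For every policy $\pi$ there is a decision tree policy $\sigma$ of depth at most $D$ with*
$$\|V^\sigma-V^\pi\|\le\frac{K}{1-\gamma}\,\varepsilon_d(V^\pi).$$
*In particular, if $V^*$ has order $d$, then some optimal policy is a decision tree of depth at most $D$.*

*Proof.* Let $\varepsilon=\varepsilon_d(V^\pi)$ be attained by $f$, and define $p_a$ by (1). The Bellman equation for $\pi$ gives
$$p_{\pi(x)}(x)=(f-V^\pi)(x)-\gamma P_{\pi(x)}(f-V^\pi)(x),$$
which has absolute value at most $2\varepsilon$. Let $\sigma$ be the tree given by Proposition 1 with $\eta=2\varepsilon$. The Bellman equation for $\sigma$ gives
$$(f-V^\sigma)(x)=p_{\sigma(x)}(x)+\gamma P_{\sigma(x)}(f-V^\sigma)(x).$$
Therefore $\|f-V^\sigma\|\le2\varepsilon(100\kappa A)^{2\kappa}/(1-\gamma)$. Adding $\|f-V^\pi\|=\varepsilon$ proves the bound. $\square$

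Read as a lower bound, the theorem says that if every tree of depth $D$ loses at least $\Delta$ from some state, then $\varepsilon_d(V^*)\ge(1-\gamma)\Delta/K$.

It also limits exact representations. Take any family with two actions, constant indegree and linear rewards whose optimal policies require depth $n^{\Omega(1)}$. Every expression of $V^*$ as a sum of tables must then contain a table on $n^{\Omega(1)}$ variables, and hence one with $2^{n^{\Omega(1)}}$ entries.

The case $\varepsilon=0$ answers the question of [1] for factored dynamics and factored value functions.

**Corollary 1.** *A function $f$ of order $d$ is the value function of some policy if and only if there is a decision tree of depth at most $D$, with leaves labeled by actions, such that*
$$r_a=f-\gamma P_af\quad\text{identically on each leaf labeled }a. \tag{4}$$
*It is the optimal value function if and only if, in addition, $r_a\le f-\gamma P_af$ everywhere for every $a$.*

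*Proof.* Condition (4) is the Bellman equation of the policy computed by the tree, so it is sufficient. It is necessary by Theorem 1. Given (4), the additional inequalities are equivalent to $f=\max_a(r_a+\gamma P_af)$. $\square$

So the nonlinear Bellman equation has a factored solution only when it splits into linear identities on subcubes of bounded codimension. Such solutions can be found efficiently.

**Corollary 2.** *Fix $k$, $d$, $\kappa$, $A$ and a bound $q\ge2$ on the domain sizes.*

*(a) Given a DBN-MDP with rational data whose optimal value function has order $d$, one can compute $V^*$ and an optimal policy exactly, in deterministic time polynomial in the input length. The discount may be given in binary.*

*(b) Suppose the rewards lie in $[0,1]$, and a learner can only run episodes from a start distribution $\mu$. It is given neither the graph, nor the tables, nor a basis. In time polynomial in $n$, $1/(1-\gamma)$, $1/\delta$ and $\log(1/\rho)$, it can find with probability at least $1-\rho$ a policy $\sigma$ satisfying*
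$$\mathbb E_\mu V^\sigma\ \ge\ \max_\pi\Big(\mathbb E_\mu V^\pi-\frac K{1-\gamma}\,\varepsilon_d(V^\pi)\Big)-\delta.$$

*Proof.* There are at most $(n+A)^{q^{D+1}}$ trees of depth at most $D$, which is polynomial in $n$.

For (a), write $f$ as an unknown combination of the indicators of assignments to at most $d$ variables. By Lemma 2(b) with $L=0$ and singleton blocks, a function of order $\kappa$ vanishes on a subcube if it vanishes at all points of that subcube within Hamming distance $\kappa$ of one of them. For each tree, (4) is therefore a rational linear system of polynomial size.

Solve all these systems. Each solution represents the value function of its tree, and $V^*$ is among them by Corollary 1. Since $V^*$ dominates the others pointwise, it is the one with the largest mean under the uniform distribution. These means can be computed term by term.

For (b), estimate $\mathbb E_\mu V^\sigma$ within $\delta/2$ for every tree $\sigma$, using episodes truncated after
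$$\Big\lceil \frac1{1-\gamma}\ln\frac4{\delta(1-\gamma)}\Big\rceil$$
steps. Truncation costs at most $\delta/4$, so Hoeffding's inequality and a union bound show that polynomially many episodes suffice. Output the tree with the best estimate and apply Theorem 1. $\square$

The exponents here are very large. The corollary classifies the problem and is not meant as a practical method.

We next show that the form of Theorem 1 cannot be improved, even for linear rewards and linear value functions, where $\kappa=k$.

**Proposition 2.** *Fix $A\ge2$, $k\ge1$ and $\gamma$. Among DBN-MDPs with $A$ actions, indegree $k$, and a linear reward that does not depend on the action, the following hold.*

*(a) After auxiliary variables are added, every decision tree of depth $k$ is the unique optimal policy of an MDP with linear $V^*$.*

*(b) There is an MDP with linear $V^*$ in which every optimal policy needs depth at least $k(A-1)$.*

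*(c) For even $k$ and every $N\ge1$, there is an MDP with $\varepsilon_1(V^*)\le\gamma/2$ in which every tree of depth at most $N/4$ loses at least $\gamma\big((3A/4)^k-1\big)$ from some state.*

*Proof.* We first show how to realize any functions $p_1,\dots,p_A$ of order $k$ on $X$. Write $-p_a=\sum_{j=1}^mh_{a,j}$, where $h_{a,j}$ depends on a set $S_j$ of at most $k$ variables and $|h_{a,j}|\le B$ for some $B>0$.

Add variables $y_1,\dots,y_m\in\{-1,1\}$, and let the reward be $r(y)=B\sum_jy_j$. Action $a$ resets $x$ to a fixed point $x^\circ$ and draws the new $y_j$ independently, with means $h_{a,j}(x)/B$. Substitution in the Bellman equation shows that
$$Q^*((x,y),a)=r(y)-\gamma p_a(x)+c_0,\qquad V^*(x,y)=r(y)-\gamma\min_ap_a(x)+c_0,$$
where $c_0=-\gamma^2\min_ap_a(x^\circ)/(1-\gamma)$.

For (a), let $p_a(x)$ be 0 if the tree outputs $a$ on $x$, and 1 otherwise.

For (b), let $\omega_1,\dots,\omega_{A-1}$ be the ANDs of disjoint blocks of $k$ bits. Put $p_a=1-\omega_a$ for $a<A$, and $p_A=\sum_{a<A}\omega_a$. Then $\min_ap_a=0$ everywhere. An optimal policy chooses action $A$ exactly when $\prod_{a<A}(1-\omega_a)=1$. This product has degree $k(A-1)$, whereas a tree computes a function of degree at most its depth.

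For (c), let $x\in\{0,1\}^N$ and
$$p_a(x)=\big(2A|x|/N-(2a-1)\big)^k.$$
Then $0\le\min_ap_a\le1$, so $\varepsilon_1(V^*)\le\gamma/2$. On a leaf fixing at most $N/4$ variables, the extreme values of $2A|x|/N$ differ by at least $3A/2$. If the leaf is labeled $a$, it therefore contains a state with $p_a\ge(3A/4)^k$. The loss from that state is at least $V^*-Q^*(\cdot,a)=\gamma(p_a-\min_bp_b)$. $\square$

Thus the best depth bound lies between $\kappa(A-1)$ and $O(\kappa^4A^3)$. Taking $\gamma=1/2$ in (c) shows that the best loss factor is $A^{\Theta(\kappa)}$ when $A\ge\kappa\ge2$. For smaller $A$, we do not know whether the factor $\kappa^{O(\kappa)}$ can be reduced to $2^{O(\kappa)}$ at polynomial depth.

Example (c) also shows that the hypothesis must concern state values. Each $Q^*(\cdot,a)$ there is exactly a function of order $k$, yet no shallow policy is optimal. Finally, the error in Theorem 1 is measured over all states. We make no claim about weighted norms such as those in [4].

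## 5 DBN-MDPs with Many Local Actions

Theorem 1 says nothing when there are as many actions as variables. That situation usually arises in the default-action model of Koller and Parr [8, 11], in which each action intervenes on a small part of the system, for instance by rebooting one machine in a network. Here a similar conclusion holds for the benefit of intervening, with absolute constants in the error and no dependence on the number of actions.

Call a DBN-MDP *$\ell$-local* if it has a default action $0$ such that every action $a$ changes at most $\ell$ of the default tables, and $r_a-r_0$ depends on at most $\ell$ variables. The *gain*
$$g^*=V^*-Q^*(\cdot,0)$$
is the benefit of the best action over the default.

**Theorem 2.** *Consider an $\ell$-local DBN-MDP with indegree $k$ and any finite number of actions. Suppose $\|V^*-f\|\le\varepsilon$, where $f$ is a sum of functions of at most $d$ variables and each variable occurs in at most $\beta$ terms. Put $c=\ell(1+2\beta kd)$.*

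*(a) Some real-valued decision tree of depth at most $6c\kappa^3$ is within $7\varepsilon$ of $g^*$ at every state.*

*(b) If at every state the $Q^*$-value of one action exceeds all the others by more than $12\varepsilon$, then the optimal policy is a decision tree of depth at most $6c\kappa^3+c^2$.*

For linear $f$ one can always take $\beta=1$.

*Proof.* Put
$$Q_a=r_a+\gamma P_af,\qquad h_a=Q_a-Q_0,\qquad g=\max_ah_a.$$
At most $\ell\beta$ terms of $f$ involve a variable whose table is changed by $a$, and all other terms cancel in $h_a$. So $h_a$ depends on at most $c$ variables.

Since $\|Q_a-Q^*(\cdot,a)\|\le\varepsilon$, we have $\|g-g^*\|\le2\varepsilon$. The function $p=f-Q_0$ has order $\kappa$, and
$$\|p-g\|=\|f-\max_aQ_a\|\le\eta:=2\varepsilon.$$

The tree runs for $J=\kappa+1+4\kappa^3\le6\kappa^3$ rounds. In round $j$, let $M_j$ be the maximum of $g$ on the current subcube $C_j$. Choose an action $a_j$ and a point $z^j\in C_j$ with $h_{a_j}(z^j)=M_j$, and query the set $H_j$ of unqueried variables on which $h_{a_j}$ depends.

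Fix an input $x$ and put $\nu_j=M_j-g(x)$. Then $\nu_1\ge\nu_2\ge\dots\ge0$.

Take any rounds $j_1<\dots<j_t$, and form $x[u]$ by copying $z^{j_s}$ onto $H_{j_s}$ whenever $u_s=1$. If $s$ is the first nonzero position of $u$, then $x[u]\in C_{j_s}$ and $h_{a_{j_s}}(x[u])=M_{j_s}$. Hence $g(x[u])=M_{j_s}$. The function $\Phi(u)=p(x[u])-g(x)$ therefore has order $\kappa$ and satisfies
$$|\Phi(0)|\le\eta,\qquad|\Phi(u)-\nu_{j_s}|\le\eta\quad\text{when }s\text{ is the first nonzero position of }u. \tag{5}$$

First use the rounds $1,\dots,\kappa+1$. In the alternating sum of $g(x[u])-g(x)$, the terms with a given first nonzero position $s\le\kappa$ cancel, leaving $-\nu_{\kappa+1}$. By (5) and Lemma 2(a),
$$\nu_{\kappa+1}\le2^{\kappa+1}\eta.$$

Next use the rounds $j+1,\dots,j+T$, where $T=4\kappa^2$. By (5), $\Phi$ takes values in $[-\eta,\nu_j+\eta]$, and $\Phi(e_s)-\Phi(0)\ge\nu_{j+T}-2\eta$ for every $s$. Lemma 1 gives $T(\nu_{j+T}-2\eta)\le\kappa^2(\nu_j+2\eta)$, that is,
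$$\nu_{j+T}\le\tfrac14\nu_j+\tfrac52\eta.$$

Applying this $\kappa$ times, starting from $j=\kappa+1$, gives $\nu_J\le2^{1-\kappa}\eta+\frac{10}3\eta\le5\eta$. So on each leaf
$$M_J-10\varepsilon\le g\le M_J. \tag{6}$$
Labeling the leaf with $M_J-5\varepsilon$ proves (a).

For (b), fix a leaf, and let $Z_a$ be the set of its points at which $h_a\ge M_J-10\varepsilon$. By (6) these sets cover the leaf. On $Z_a$ we have $h_a\ge g-10\varepsilon$, so $Q^*(\cdot,a)\ge V^*-12\varepsilon$, and $a$ is the unique optimal action. The sets $Z_a$ therefore partition the leaf. Each of them splits into *cells*, meaning subcubes that fix at most $c$ further variables.

The cell containing the input can be found with $c^2$ queries by a standard argument [3]. Choose any cell consistent with the answers so far, and query its variables. If it is not the input's cell, the two are disjoint, so they fix some previously unqueried variable to different values. Each repetition thus either confirms the chosen cell or reveals a new variable of the input's cell. After at most $c$ repetitions the input's cell, and hence the optimal action, is known. $\square$

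As an example, consider a network of $n>6c\kappa^3$ machines. Suppose that doing nothing is optimal when all of them work, and that the gain is at least $\Delta$ whenever exactly one has failed. The leaf containing the all-working state also contains a state with a single failure. Theorem 2 then forces $\varepsilon\ge\Delta/14$, whatever the topology, the failure probabilities and the discount.
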